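# Spatial mode estimation for functional random fields with a known Gaussian reference measure: the smoothness threshold for polynomial rates

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual rates for the modal curve of a functional random field are logarithmic. We determine how much smoothness makes a polynomial rate possible. The curves lie in a Hilbert space, and their law has a density of Gevrey order $s\ge1$ with respect to a known Gaussian measure whose eigenvalues are of order $j^{-a}$. The mode is unique and nondegenerate, and the field is mixing at a summable polynomial rate. The minimax rate from $n$ curves is then polynomial if and only if $s\le(a+1)/2$. Below this threshold it equals $n^{-(a-1)/(2a-1)+o(1)}$. From the threshold on, its logarithm is of order $-(\log n)^{(a-1)/(2s-2)}$. For Wiener measure on $L^2[0,1]$, the threshold is $3/2$ and the rate below it is $n^{-1/3+o(1)}$. An explicit signed kernel attains these rates.

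**Keywords** Spatial mode · Functional data · Minimax rate · Gevrey class · Wiener measure

## 1 Introduction

A sequence of images of the oxygen concentration in a sediment attaches a curve to every pixel. To measure the heterogeneity created by a burrowing animal, Dabo-Niang et al. (2010) compare the modal curve of a region with its mean or median curve. They prove consistency of a kernel mode estimate under spatial mixing. Their Remark 2 anticipates rates of order $(\log n)^{-\tau}$ and singles out the laws that are absolutely continuous with respect to Wiener measure.

At a logarithmic rate, even a much larger image gives little additional accuracy. The obstacle is geometric: among $n$ Brownian paths, none is likely to come within $c(\log n)^{-1/2}$ of the mode. It is natural to ask whether the mode can nevertheless be located with polynomial accuracy.

We answer this question for laws with a smooth density with respect to a known Gaussian measure on a Hilbert space, assuming a nondegenerate mode and a pairwise mixing condition. In the Wiener case, let the $k$th derivative of the density be bounded by a multiple of $R^k(k!)^s$. The minimax rate is then

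- $n^{-1/3+o(1)}$ if $1\le s<3/2$;
- polynomial if $s=3/2$;
- slower than every power of $n$ if $s>3/2$.

For $s>1$ the class contains perturbations supported in arbitrarily small balls, so the polynomial rate does not come from analytic continuation. On the other hand, analyticity does not improve the exponent $1/3$.

Modal curves go back to Gasser et al. (1998), and kernel theory was developed by Dabo-Niang et al. (2006) and Ferraty and Vieu (2006). Delaigle and Hall (2010) and Ciollaro et al. (2016) study other targets, based on principal components or on a fixed bandwidth. In functional regression, Mas (2012) and Meister (2016) prove logarithmic lower bounds under finite smoothness.

Two works are closest to ours. Jirak et al. (2025) obtain polynomial upper bounds for supersmooth functional regression. Delaigle and Meister (2021) obtain polynomial rates, in integrated risk, for the Wiener density of curves with added Brownian noise. An integrated risk does not by itself control the mode, which lies in a null set. To our knowledge, the threshold, the exact exponent and a polynomial rate for the mode over these classes are new. Our kernel combines two classical ideas: Gaussian-based kernels of higher order (Wand and Schucany 1990) and sparse truncation (Smolyak 1963; Cohen et al. 2011).

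Section 2 defines the estimate and proves the upper and lower bounds. Section 3 gives applications, including diffusions. Section 4 discusses what remains open.

## 2 A higher-order spatial mode estimate for curves

Let $(\mathcal E,\|\cdot\|)$ be a real separable Hilbert space and $\gamma$ a known centred Gaussian measure on it. The covariance $\Gamma$ of $\gamma$ has an orthonormal basis of eigenvectors $e_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ of order $j^{-a}$. Write
$$x_j=\langle x,e_j\rangle,\qquad |x|^2=\sum_j x_j^2/\lambda_j,\qquad H=\{x:|x|<\infty\}.$$
In particular $\|x\|\le\sqrt{\lambda_1}\,|x|$.

We observe curves $X_{\mathbf i}$ on a set $\mathcal I_n$ of $n$ sites of $\mathbb Z^N$. Each curve has the law $P=g\cdot\gamma$, where $g$ is unknown and continuous. It is classical (Bogachev 1998, Sect. 4.7; Dashti et al. 2013) that
$$f(x):=\lim_{t\to0}\frac{P(B(x,t))}{\gamma(B(0,t))}=g(x)e^{-|x|^2/2}\quad(x\in H),\tag{1}$$
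and that the limit is zero off $H$. This is the limit in assumption H5 of Dabo-Niang et al. (2010), taken pointwise. The mode $\omega$ is the maximizer of $f$.

The estimate depends on integers $1\le K\le D$ and $L\ge0$. Divide the coordinates into blocks
$$I_0=\{1,\dots,D\},\qquad I_l=\{2^{l-1}D+1,\dots,2^lD\}\quad(l\ge1).$$
Put $d=2^LD$, and let $\Pi$ be the projection onto $\mathcal E_d=\operatorname{span}(e_1,\dots,e_d)\cong\mathbb R^d$. For a vector $t$ of variances, $\varphi_t$ denotes the density of $N(0,\operatorname{diag}(t_1,\dots,t_d))$. Set
$$v_j=\lambda_j\min\{1,(j/D)^a\},\qquad \Delta_l=\frac12\sum_{j\in I_l}v_j\partial_j^2,$$
$$\mathcal A=\sum_{p\in\Lambda}\prod_l\frac{(-\Delta_l)^{p_l}}{p_l!},\qquad 
\Lambda=\Big\{p=(p_0,p_1,\dots):\ \sum_lp_l<K,\ \sum_l l\,p_l\le L\Big\},$$
where the $p_l$ are nonnegative integers. The operator $\mathcal A$ involves only the first $d$ coordinates. It truncates the backward heat operator $\exp(-\sum_l\Delta_l)$, which undoes Gaussian smoothing.

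With the signed kernel $\mathcal A\varphi_v$, define
$$\hat g(x)=\frac1n\sum_{\mathbf i\in\mathcal I_n}\frac{(\mathcal A\varphi_v)(x-\Pi X_{\mathbf i})}{\varphi_\lambda(\Pi X_{\mathbf i})},\qquad \hat f(x)=\hat g(x)e^{-|x|^2/2},\qquad x\in\mathcal E_d.\tag{2}$$
For a differentiable function $u$, let
$$\Phi_u(x)=e^{-|x|^2/2}\big\{u(x)-\|\Gamma\nabla u(x)-u(x)x\|\big\}.$$
The second term penalizes failure of the first-order condition for a mode. The gradient of $\hat g$ is taken in $\mathcal E_d$. Our estimate is any measurable choice of
$$\hat\omega\in\arg\max_{\mathcal C}\Phi_{\hat g},\qquad \mathcal C=\{x\in\mathcal E_d:\|\Gamma^{-1}x\|^2\le D\}.\tag{3}$$
Its risk is $\mathbf E\min(1,\|\hat\omega-\omega\|)$.

### 2.1 Assumptions

**H1** There are $a>1$ and $c_1,c_2>0$ such that $c_1j^{-a}\le\lambda_j\le c_2j^{-a}$ for all $j$.

**H2** The density $g$ is infinitely Fréchet differentiable and, for some $s\ge1$ and $M,R>0$,
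$$\|g^{(k)}(x)\|\le MR^k(k!)^se^{R\|x\|}\qquad(k\ge0,\ x\in\mathcal E).$$

**H3** There are $\omega\in H$ and $c_0>0$ such that $f(\omega)-f(x)\ge c_0\min(1,|x-\omega|^2)$ for all $x\in H$.

The norm in H2 is that of multilinear forms. For a symmetric form on a Hilbert space, it equals the supremum over equal unit arguments (Banach 1938). Assumption H3 allows secondary local modes. We write
$$\nu=\frac{a-1}2,\qquad s_*=1+\nu,\qquad \rho=\frac{a-1}{2a-1},\qquad \kappa=\frac{\nu}{s-1}\quad(s>1).$$

### 2.2 Dependency condition

Let $\alpha$ be the strong mixing coefficient between two $\sigma$-fields.

**H4** There are $C_0>0$ and $\theta>N$ such that $\alpha(\sigma(X_{\mathbf i}),\sigma(X_{\mathbf j}))\le C_0\|\mathbf i-\mathbf j\|^{-\theta}$ for $\mathbf i\ne\mathbf j$.

Only pairs of sites are involved, and no joint density is assumed. The mixing conditions in Theorems 1–3 of Dabo-Niang et al. (2010) imply H4.

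### 2.3 Rates of convergence

In this section, $c$ and $C$ denote positive constants that depend only on $N$, the constants in H1–H4, and the auxiliary numbers $\epsilon$ and $\eta$. They never depend on $n,K,D,L$.

**Theorem 1** *Assume H1–H4 and take $L=\lfloor(\log_2n)/(2a-1)\rfloor$. For all large $n$ the following hold.*

*(i) If $s<s_*$, take $K=D=\lceil\log n/\sqrt{\log\log n}\,\rceil$. For every $\epsilon>0$, the risk of $\hat\omega$ is at most $Cn^{-\rho+\epsilon}$.*

*(ii) If $s\ge s_*$, take $D=\lceil\delta\log n\rceil$ and $K=\lfloor\delta D^\kappa\rfloor$, with a small enough constant $\delta>0$. The risk of $\hat\omega$ is at most $C\exp\{-c(\log n)^\kappa\}$.*

*The same bounds hold for $\mathbf E\sup_{\mathcal C}|\hat f-f|$.*

*Proof* Fix $\eta\in(0,2\nu)$. We find constants $C_1,C_2$ such that, whenever $D$ is large enough and $q:=C_1K^{s-1}D^{-\nu}\le1/2$, both errors are at most
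$$C\Big\{q^{2K}+2^{-(2\nu-\eta)L}+e^{C_2D}\,2^{(1+\eta)L/2}\,n^{-1/2}\Big\}.\tag{4}$$

*Step 1: the bias.* Let $\xi_j$ be independent standard normal variables. Put $Y_l=\sum_{j\in I_l}\sqrt{v_j}\,\xi_je_j$ and $Y=\sum_{l\ge0}Y_l$. Since $v_j\le\lambda_j$, we have $\mathbf Ee^{R\|Y\|}\le C$.

Since $v_j=\lambda_j$ for $j>d$, the Lebesgue density of $\Pi X_{\mathbf i}$ at $y$ is $\varphi_\lambda(y)\,\mathbf Eg(y+Y-\Pi Y)$. Integration by parts in (2) therefore gives
$$\mathbf E\hat g(x)=\mathbf E\,\mathcal Ag(x+Y),\qquad \mathbf E\nabla\hat g(x)=\Pi\,\mathbf E\,\mathcal A\nabla g(x+Y).\tag{5}$$

Let $u$ be $g$ or $\nabla g$. By H2, $\|u^{(k)}(x)\|\le C^{k+1}(k!)^se^{R\|x\|}$. Every block has at least $K$ elements, and $\mathbf E(\chi^2_m)^K\le(m+2K)^K$. Hence
$$(\mathbf E\|Y_l\|^{2K})^{1/2K}\le C(2^lD)^{-\nu},\qquad(\mathbf E\|Y\|^{2K})^{1/2K}\le CD^{-\nu},\tag{6}$$
where the second bound follows from the first by Minkowski's inequality.

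Put $\Delta=\sum_{l\ge0}\Delta_l$. If $\sum_lp_l=k$, Wick's formula for Gaussian moments gives, at each fixed $z$,
$$\prod_l\frac{\Delta_l^{p_l}}{p_l!}\,u(z)=\frac{\mathbf E\,u^{(2k)}(z)[Y_0^{2p_0},Y_1^{2p_1},\dots]}{\prod_l(2p_l)!},\qquad 
\frac{\Delta^k}{k!}u(z)=\frac{\mathbf E\,u^{(2k)}(z)[Y^{2k}]}{(2k)!}.\tag{7}$$
Here powers denote repeated arguments.

By the heat equation, the $k$th derivative of $t\mapsto\mathbf Eu(x+\sqrt t\,Y)$ on $[0,1]$ is $\mathbf E\Delta^ku(x+\sqrt t\,Y)$. Expand this function at $t=1$ and evaluate at $t=0$. By (6), (7) and $(2K)!^{s-1}\le(2K)^{2K(s-1)}$,
$$\Big\|u(x)-\sum_{k<K}\mathbf E\frac{(-\Delta)^k}{k!}u(x+Y)\Big\|\le Ce^{R\|x\|}\big(CK^{s-1}D^{-\nu}\big)^{2K}.$$

Now expand $\Delta^k$ by the multinomial theorem. The terms missing from $\mathcal A$ are those with $\sum_lp_l=k<K$ and $\sum_ll\,p_l>L$. By (6), (7) and independence of the blocks, each has norm at most
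$$Ce^{R\|x\|}\frac{(2k)!}{\prod_l(2p_l)!}\prod_l\big(CK^{s-1}D^{-\nu}2^{-\nu l}\big)^{2p_l}.$$
For these terms, $\prod_l2^{-2\nu lp_l}\le2^{-(2\nu-\eta)L}\prod_l2^{-\eta lp_l}$. By the multinomial theorem again, their sum is at most
$$Ce^{R\|x\|}\,2^{-(2\nu-\eta)L}\sum_{k<K}\Big(CK^{s-1}D^{-\nu}\sum_{l\ge0}2^{-\eta l/2}\Big)^{2k}.$$
Choose $C_1$ so that $q$ bounds both this last bracket and the bracket in the Taylor remainder. We also have $\|\Gamma(I-\Pi)\|=\lambda_{d+1}\le C2^{-2\nu L}$. Thus (5) yields, for $x\in\mathcal E_d$,
$$|\mathbf E\hat g(x)-g(x)|+\|\Gamma(\mathbf E\nabla\hat g(x)-\nabla g(x))\|\le Ce^{R\|x\|}\big\{q^{2K}+2^{-(2\nu-\eta)L}\big\}.\tag{8}$$

*Step 2: the variance term.* Let $l(j)$ be the index of the block containing $j$. In coordinates,
$$\mathcal A=\sum_\beta\prod_{j\le d}\frac{(-v_j/2)^{\beta_j}}{\beta_j!}\,\partial_j^{2\beta_j},$$
where $\beta$ ranges over the multi-indices with $\sum_j\beta_j<K$ and $\sum_jl(j)\beta_j\le L$. Let $T$ be their number. Each of them satisfies
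$$1\le2^{K+(1+\eta)L}\prod_j2^{-\{1+(1+\eta)l(j)\}\beta_j}.$$
Summing the right side over all multi-indices gives
$$T\le2^{K+(1+\eta)L}\exp\Big(\sum_j2^{-(1+\eta)l(j)}\Big)\le e^{CD}2^{(1+\eta)L}.\tag{9}$$

We need two further bounds. First,
$$\prod_j\lambda_j/v_j=(D^D/D!)^a\le e^{aD}.\tag{10}$$
Second, if $0<t_j\le t'_j$ and $m\ge1$, then
$$\int\Big(\frac{\varphi_t(z-x)}{\varphi_{t'}(z)}\Big)^m\varphi_{t'}(z)\,dz\le\prod_{j\le d}\Big(\frac{t'_j}{t_j}\Big)^{m/2}\exp\Big(\frac{m^2}2\sum_{j\le d}\frac{x_j^2}{t'_j}\Big).\tag{11}$$
Indeed, in one dimension with $t'=1$ the integral equals $t^{-(m-1)/2}\Theta^{-1/2}\exp\{m(m-1)x^2/(2\Theta)\}$, where $\Theta=m-(m-1)t\ge1$.

Let $\mathcal B$ be either $\mathcal A$ or one of the operators $\sqrt{\lambda_j}\,\partial_j\mathcal A$, $j\le d$. For a variance vector $t$, set
$$U_{t,y}(z)=\frac{(\mathcal B\varphi_t)(y-z)}{\varphi_\lambda(z)},\qquad Z_t(y)=\frac1n\sum_{\mathbf i\in\mathcal I_n}\big\{U_{t,y}(\Pi X_{\mathbf i})-\mathbf EU_{t,y}(\Pi X_{\mathbf i})\big\}.$$
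We must bound $\sup_{\mathcal C}|Z_v|$. Choose $r>2$ with $\theta(1-2/r)>N$, and put
$$\zeta=\frac1{16r\lambda_1},\qquad w_j=\zeta\lambda_jv_j,\qquad v'_j=v_j-w_j,\qquad \pi_j=\zeta\lambda_j^2 .$$
Then $Z_v=Z_{v'}*\varphi_w$. For $x\in\mathcal C$, the Cauchy–Schwarz inequality, (10) and (11) give
$$Z_v(x)^2\le\int\frac{\varphi_w(x-y)^2}{\varphi_\pi(y)}\,dy\ \int Z_{v'}^2\,\varphi_\pi\le e^{CD}\int Z_{v'}^2\,\varphi_\pi .\tag{12}$$
The right side does not depend on $x$, so only pointwise variances are needed.

Davydov's inequality states that $|\operatorname{Cov}(U,U')|\le8\alpha^{1-2/r}\|U\|_r\|U'\|_r$, where $\alpha=\alpha(\sigma(U),\sigma(U'))$ (Doukhan 1994, Sect. 1.2.2). With H4 and $\|g\|_{L^2(\gamma)}\le C$, it gives
$$\mathbf EZ_{v'}(y)^2\le\frac Cn\,\|U_{v',y}\|^2_{L^{2r}(\varphi_\lambda)}.$$
Write $U_{v',y}(z)=Q(y-z)\,\ell(z)$, where $Q=\mathcal B\varphi_{v'}/\varphi_{v'}$ and $\ell(z)=\varphi_{v'}(z-y)/\varphi_\lambda(z)$. Note that $\prod_jv_j/v'_j\le C$. By the Cauchy–Schwarz inequality, (10) and (11),
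$$\|U_{v',y}\|_{L^{2r}(\varphi_\lambda)}\le\|Q\|_{L^{4r}(\varphi_{v'})}\Big(\int\ell^{4r-1}\varphi_\lambda\Big)^{1/4r}\le\|Q\|_{L^{4r}(\varphi_{v'})}\,e^{CD+2r|y|^2}.$$

The polynomial $Q$ has degree less than $2K$. Gaussian hypercontractivity (Janson 1997, Theorem 5.10) gives $\|Q\|_{4r}\le(4r)^K\|Q\|_2$ under $\varphi_{v'}$.

The Hermite polynomials $\partial^\beta\varphi_{v'}/\varphi_{v'}$ are orthogonal under $\varphi_{v'}$, with squared norms $\prod_j\beta_j!\,(v'_j)^{-\beta_j}$. So, for $\mathcal B=\mathcal A$,
$$\|Q\|_2^2=\sum_\beta\prod_j\binom{2\beta_j}{\beta_j}4^{-\beta_j}\Big(\frac{v_j}{v'_j}\Big)^{2\beta_j}\le4^KT.$$
For $\mathcal B=\sqrt{\lambda_j}\,\partial_j\mathcal A$, each term has the extra factor $(2\beta_j+1)\lambda_j/v'_j\le4KD^a$. Since $K\le D$, in all cases
$$\mathbf EZ_{v'}(y)^2\le Cn^{-1}e^{CD}\,T\,e^{4r|y|^2}.$$
Moreover $\int e^{4r|y|^2}\varphi_\pi(y)\,dy=\prod_{j\le d}(1-8r\zeta\lambda_j)^{-1/2}\le C$. These bounds also justify interchanging expectation and convolution above.

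By (12), $\mathbf E\sup_{\mathcal C}Z_v^2\le Ce^{CD}T/n$ for every choice of $\mathcal B$. Finally, $\|\Gamma\nabla u\|^2=\sum_j\lambda_j(\sqrt{\lambda_j}\,\partial_ju)^2$ and $\sum_j\lambda_j<\infty$. With (9) we obtain
$$\mathbf E\sup_{\mathcal C}\Big\{|\hat g-\mathbf E\hat g|+\|\Gamma(\nabla\hat g-\mathbf E\nabla\hat g)\|\Big\}\le Ce^{C_2D}2^{(1+\eta)L/2}n^{-1/2}.\tag{13}$$
Here $C_2$ depends only on $\Gamma,\theta,N,\eta$.

The function $(1+\|x\|)e^{R\|x\|-|x|^2/2}$ is bounded on $H$. Hence, by (8) and (13), the expression (4) bounds both $\mathbf E\sup_{\mathcal C}|\hat f-f|$ and $\mathbf E\sup_{\mathcal C}|\Phi_{\hat g}-\Phi_g|$.

*Step 3: from the density to the mode.* From H2 we use only three consequences. The first is $g(x)\le Me^{R\|x\|}$. The second is that $g$ and $\nabla g$ are bounded and Lipschitz on bounded subsets of $\mathcal E$. The third is that, for $x,h$ in bounded subsets of $H$,
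$$\|\nabla g(x+h)-\nabla g(x)-A_xh\|\le C\|h\|\,|h|,\tag{14}$$
with symmetric operators $A_x$ of bounded norm.

By H3, $g(\omega)\ge f(\omega)\ge c_0$. The growth bound on $g$ then gives $|\omega|\le C$. Put $V(x)=\Gamma\nabla g(x)-g(x)x$. The first-order condition at $\omega$ is $V(\omega)=0$. Consequently
$$\Phi_g(\omega)=f(\omega),\qquad\|\Gamma^{-1}\omega\|\le C,\qquad\|\omega-\Pi\omega\|\le C\lambda_{d+1}.$$
In particular $\Pi\omega\in\mathcal C$ for large $D$. Since $|\Pi\omega|\le|\omega|$, and $g$ and $V$ are Lipschitz on bounded sets,
$$\Phi_g(\omega)-\Phi_g(\Pi\omega)\le C\lambda_{d+1}.\tag{15}$$

We claim that
$$\Phi_g(\omega)-\Phi_g(\omega+h)\ge c\min(1,\|h\|)\qquad(h\in H).\tag{16}$$
If $|h|$ exceeds a small constant, this follows from H3. For smaller $|h|$ we have $g(\omega+h)\ge c_0/2$, and it suffices to prove $\|V(\omega+h)\|\ge c\|h\|$. By (14),
$$V(\omega+h)/g(\omega+h)=-(h-\Gamma Ah)+O(\|h\|\,|h|),$$
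where $A$ is the Hessian of $\log g$ at $\omega$ and $\|A\|\le C$.

Expanding H3 to second order shows that $|y|^2-\langle Ay,y\rangle\ge c|y|^2$ for $y\in H$. Put $z=h-\Gamma Ah$ and $y=\Gamma Ah$, so that $y-\Gamma Ay=\Gamma Az$. Taking the inner product of $H$ with $y$ gives
$$c|y|^2\le\langle Az,y\rangle\le C\|z\|\,|y|.$$
Therefore $\|h\|\le\|z\|+\|y\|\le C\|z\|$. This proves (16).

By (3), (15) and (16),
$$c\min(1,\|\hat\omega-\omega\|)\le C\lambda_{d+1}+2\sup_{\mathcal C}|\Phi_{\hat g}-\Phi_g|.$$
Hence (4) also bounds the risk.

*Step 4: choice of the parameters.* With our $L$, both $2^{-2\nu L}$ and $2^{L/2}n^{-1/2}$ are of order $n^{-\rho}$.

In case (i), $q=C_1D^{s-s_*}$ and $D\log D/\log n\to\infty$. Thus $q^{2K}\le1/n$ for large $n$, while $e^{C_2D}=n^{o(1)}$. It remains to take $\eta$ small.

In case (ii), take $\eta=\nu$. For small $\delta$ we have $K\le D$ and $q\le C_1\delta^{s-1}\le1/2$, and the last two terms of (4) are $O(n^{-c})$. The first term is at most $4^{-K}$. Since $\kappa\le1$, the result follows. □

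*Remark 1* The estimate in (i) does not depend on $s$, $M$, $R$, $c_0$ or the mixing rate.

### 2.4 An optimality result

Fix $\gamma$ satisfying H1, and fix the constants in H2–H4 with $M\ge2$ and $c_0\le1/5$. Let $\mathcal R_n$ be the infimum, over all estimators, of the largest risk over the fields satisfying H2–H4.

**Theorem 2** *For large $n$, $\mathcal R_n\ge cn^{-\rho}$ for every $s\ge1$, and $\mathcal R_n\ge\exp\{-C(\log n)^\kappa\}$ for every $s>1$. Consequently*
$$\mathcal R_n=n^{-\rho+o(1)}\quad\text{if }1\le s<s_*,\qquad\qquad\log(1/\mathcal R_n)\asymp(\log n)^\kappa\quad\text{if }s\ge s_*.$$
*A polynomial rate is attainable if and only if $s\le s_*$.*

*Proof* The consequences follow from the two lower bounds and Theorem 1. For the lower bounds we use independent curves, which satisfy H4.

*Reduction to two densities.* Suppose that $u$ is smooth, is odd in $x_1$, and satisfies
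$$\sup_x\|u^{(k)}(x)\|\le R^k(k!)^s\quad(k\ge0),\qquad\int u^2\,d\gamma\le1/n.\tag{17}$$
For $0<\tau\le1/4$, the function $g=1+\tau u$ is a density satisfying H2. Fix $\tau$, independently of $u$, so small that the Hessian of $\log g$ has norm at most $1/(2\lambda_1)$.

Then $\log f$ is strongly concave on $H$, and its maximizer $\omega$ satisfies $f(x)\le f(\omega)e^{-|x-\omega|^2/4}$. Since $f(\omega)\ge f(0)=1$, H3 holds with $c_0=1/5$. The equation $\omega=\Gamma\nabla\log g(\omega)$ gives
$$\tau\lambda_1|\partial_1u(0)|\le\|\Gamma\nabla\log g(0)\|\le\tfrac32\|\omega\|.$$
The density $1$ also belongs to the class and has mode $0$. The $\chi^2$ divergence between the two samples is at most $e^{\tau^2}-1$, so their total variation distance is at most $1/2$. Le Cam's two-point bound (Tsybakov 2009, Chap. 2) yields
$$\mathcal R_n\ge c\min(1,|\partial_1u(0)|).\tag{18}$$

*The polynomial bound.* For $m\ge1$ put $S(x)=\sum_{j>m}x_j^2$, $b_m=\int e^{-R^2S}d\gamma$ and
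$$u(x)=\tfrac16\sin(Rx_1)\big(e^{-R^2S(x)}-b_m\big).$$
For a unit vector $y$, the function $z\mapsto u(x+zy)$ is entire. On the disc of radius $1/R$ it is bounded by $(e+1)\cosh(1)/6<1$. Cauchy's estimate gives the first part of (17).

Since $t\mapsto e^{-R^2t}$ is $R^2$-Lipschitz on $[0,\infty)$,
$$\int u^2d\gamma\le R^4\operatorname{Var}_\gamma S=2R^4\sum_{j>m}\lambda_j^2\le Cm^{1-2a}.$$
So (17) holds for some $m\asymp n^{1/(2a-1)}$. On the other hand, $b_m\le(1+2R^2\sum_{j>m}\lambda_j)^{-1/2}$. Hence
$$\partial_1u(0)=R(1-b_m)/6\ge cm^{1-a}\ge cn^{-\rho},$$
and (18) applies.

*The second bound.* Let $s>1$. Since $\|x\|^2\ge\lambda_m\sum_{j\le m}x_j^2/\lambda_j$, Chernoff's bound gives
$$\gamma\{\|x\|^2\le m\lambda_m/4\}\le\mathbf P(\chi_m^2\le m/4)\le e^{-m/4}.\tag{19}$$
Take $m=\lceil4\log n\rceil$ and $\varepsilon^2=m\lambda_m/4$. Then $\varepsilon\asymp(\log n)^{-\nu}$ and $\gamma(B(0,\varepsilon))\le1/n$.

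We build a cutoff by repeated convolution, as in Hörmander (1983, Sect. 1.3). Put
$$B=\frac{4s}{s-1},\qquad J=\Big\lceil\Big(\frac{3B}{R\varepsilon}\Big)^{1/(s-1)}\Big\rceil,\qquad t_j=BJ^{1-s}\max(j,J)^s .$$
Then $t_j\ge j$ and $\sum_j1/t_j\le1/4$. Convolve the indicator of $[-1/2,1/2]$ with the uniform densities on $[-1/t_j,1/t_j]$, $j\ge1$. The result $\chi$ is smooth, equals $1$ near $0$, and vanishes outside $[-3/4,3/4]$. Its derivatives satisfy
$$|\chi^{(k)}|\le G_k:=t_1\cdots t_k\le e^{sJ}(BJ^{1-s})^k(k!)^s .$$

For $\|x\|\le1$ and $\|y\|=1$,
$$\frac{d^k}{dt^k}\chi(\|x+ty\|^2)\Big|_{t=0}=\sum_{i\le k/2}\frac{k!}{i!\,(k-2i)!}\,\chi^{(k-i)}(\|x\|^2)\,(2\langle x,y\rangle)^{k-2i}.$$
Because $G_{k-i}\le G_k(k-i)!/k!$, this is bounded by $G_k\sum_i\binom{k-i}{i}2^{k-2i}\le3^kG_k$. By Leibniz's rule, the $k$th derivative of $x_1\chi(\|x\|^2)$ has norm at most $2\cdot3^kG_k$. By the choice of $J$ and $\varepsilon$, the function
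$$u(x)=\frac{e^{-sJ}}2\,\frac{x_1}\varepsilon\,\chi\big(\|x\|^2/\varepsilon^2\big)$$
therefore satisfies (17). Finally, $\partial_1u(0)=e^{-sJ}/(2\varepsilon)$ and $J\asymp(\log n)^\kappa$, so (18) completes the proof. □

*Remark 2* At $s=s_*$ the last construction has $J\le1+C'R^{-1/\nu}\log n$, with $C'$ independent of $R$. The attainable exponent thus tends to zero as $R\to\infty$. In particular, the exponent $\rho$ does not extend to the threshold for all $R$.

## 3 Some applications of the estimate

### 3.1 Diffusion processes

Consider the equation $dX(t)=b(X(t))\,dt+dW(t)$ on $[0,1]$, with $X(0)=0$ and $W$ a Brownian motion. The Wiener density of its solution need not satisfy H2, because its higher derivatives involve the uniform norm. The upper bound can be adapted to this case.

Let $\gamma$ be Wiener measure and complete the paths under the Hilbert norm
$$\|x\|^2=x(1)^2+\int_0^1\{x(t)-tx(1)\}^2dt.$$
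The eigenvectors are $t$ and $\sqrt2\sin(\pi jt)$, with eigenvalues $1$ and $(\pi j)^{-2}$. Thus H1 holds with $a=2$.

**Theorem 3** *Let $P$ be a finite mixture of such diffusion laws, whose drifts extend to bounded holomorphic functions on the strip $|\operatorname{Im}z|<\sigma$. Assume H3 and H4, and take $L$ as in Theorem 1.*

*(i) With $D=\lceil\delta\log n\rceil$, $K=\lfloor\delta D\rfloor$ and $\delta$ small enough, the risk of $\hat\omega$ is $O(n^{-c})$ for some $c>0$.*

*(ii) Suppose that the assumption on the drifts holds for every $\sigma$, as it does for trigonometric polynomials. For each $\epsilon>0$, the choice $K=D=\lceil\delta\log n\rceil$ with $\delta$ small enough gives the risk $O(n^{-1/3+\epsilon})$.*

*Proof* By the formulas of Girsanov and Itô, $g$ is a convex combination of functions $e^U$, where
$$U(x)=\int_0^{x(1)}b(z)\,dz-\int_0^1F(x(t))\,dt,\qquad F=(b^2+b')/2 .$$
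Their gradients are determined by
$$\langle\nabla U(x),y\rangle=b(x(1))y(1)-\int_0^1F'(x(t))y(t)\,dt.$$
Each derivative of $b$ and $F$ is bounded on $|\operatorname{Im}z|\le\sigma/2$. Also $\|h^2\|_{L^2}\le\|h\|_\infty\|h\|_{L^2}\le C|h|\,\|h\|$. The three properties used in Step 3 of Theorem 1 follow. Step 2 uses only $g\in L^2(\gamma)$. It remains to adapt Step 1.

For $u=g$ or $\nabla g$, the map $y\mapsto u(x+y)$ is holomorphic on the complex continuous paths with $\|y\|_\infty<\sigma/2$. It is bounded there by $M_\sigma e^{R\|x\|}$, where $R$ bounds the drifts on the real line. Cauchy's formula on a polydisc gives
$$\|u^{(k)}(x)[y_1,\dots,y_k]\|\le M_\sigma e^{R\|x\|}(2e/\sigma)^k\,k!\prod_i\|y_i\|_\infty .$$

Apart from one linear term in $Y_0$, the block $Y_l$ is a trigonometric polynomial of degree at most $2^lD$. Its variance at each point is at most $C/(2^lD)$. By Bernstein's inequality, the uniform norm of such a polynomial is at most twice its maximum over a grid of $C2^lD$ points. The usual bound for a maximum of Gaussian variables then gives, for $K\ge\log D$,
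$$(\mathbf E\|Y_l\|_\infty^{2K})^{1/2K}\le C\sqrt{K/D}\;\sqrt{1+l}\;2^{-l/2}.$$

These bounds are summable in $l$, so Step 1 can be carried out in the uniform norm. The factor $\sqrt{1+l}$ only replaces $\sum_l2^{-\eta l/2}$ by another convergent series. We obtain (4) with $\nu=1/2$ and $q=C_1\sigma^{-1}\sqrt{K/D}$, where $C_1$ depends only on $\eta$.

In case (i), a small $\delta$ makes $q\le1/2$ and every term of (4) a negative power of $n$. In case (ii), first choose $\eta$ and $\delta$ so that the last two terms are $O(n^{-1/3+\epsilon})$. Then choose $\sigma$ so large that $q\le1/2$ and $q^{2K}\le1/n$. □

### 3.2 Heterogeneity measurements

A simple model for several groups of curves is $X=\Gamma Z+W$, where $W$ has law $\gamma$ and $Z$ is independent of $W$ with $\|Z\|\le R$. Its density is
$$g(x)=\mathbf E\exp\{\langle Z,x\rangle-\langle\Gamma Z,Z\rangle/2\}.$$
This satisfies H2 with $s=1$, whatever the number of groups.

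Let $\mu=\mathbf EX$. The population version of the mean-based index of Dabo-Niang et al. (2010) is
$$HIR=\frac{\|\omega-\mu\|}{\|\omega\|+\|\mu\|}.$$
Assume H1–H4 with $s<s_*$, and suppose that the denominator is nonzero. Davydov's inequality, applied to each coordinate, shows that the sample mean $\bar X$ satisfies $\mathbf E\|\bar X-\mu\|^2\le Cn^{-1}\sum_j\lambda_j$. Substituting $\hat\omega$ and $\bar X$ therefore estimates $HIR$ with error $O_{\mathbf P}(n^{-\rho+\epsilon})$ for every $\epsilon>0$.

*Remark 3* In practice the modal curve is often selected among the observations. No such rule can estimate $\omega$ at a polynomial rate under H1–H3. Indeed, H2 and Anderson's inequality give $P(B(\omega,\varepsilon))\le C\gamma(B(0,\varepsilon))$ for $\varepsilon\le1$. Apply (19) with $m=\lceil8\log n\rceil$ and a union bound. With probability $1-O(1/n)$, every observed curve is at distance at least $c(\log n)^{-\nu}$ from $\omega$, whatever the spatial dependence.

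## 4 Conclusion and discussions

Under H1–H4, the mode can be estimated at a polynomial rate exactly when $s\le(a+1)/2$. The two lower bounds explain the two regimes. Above the threshold, a perturbation hidden in the empty ball around the mode can move it by more than any negative power of $n$. Below the threshold, the error comes from many small changes in the variances of high-frequency coordinates. These produce the exponent $(a-1)/(2a-1)$. Spatial dependence satisfying H4 changes neither the threshold nor this exponent.

Several questions remain. The reference measure is assumed known, and we do not treat an estimated $\Gamma$. We have not determined the factor $n^{o(1)}$ or the exact exponent at $s=s_*$. Theorem 3 is only an upper bound, and methods that use the diffusion structure may do better. Finally, the results are asymptotic and (3) is a nonconcave maximization, so performance on images of moderate size requires a separate study.
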